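# A Short Proof of Superlinear Convergence for a Decomposition Method in Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Wang, Pang, and Li proposed a conceptual $\mathcal{VU}$-algorithm for programs with a piecewise $C^2$ objective and $C^2$ inequality constraints. We give a short proof of its local superlinear convergence. Consider a feasible stationary point of the exact penalty function at which the active gradients satisfy a linear independence condition and the reduced Hessian is nonsingular. Near this point, one iteration is a $C^1$ map, and a two-line computation shows that its derivative at the point is zero. No $\mathcal U$-Lagrangian calculus is used. Under the relative interior condition and the subdifferential formula of the original setting, we also verify that the vectors used in the Newton steps are Clarke subgradients.

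## 1. Introduction

We study the program

$$
\min\ f(x)\qquad\text{s.t.}\quad g_j(x)\le 0,\quad j\in J, \tag{1}
$$

in which $f:\mathbb R^n\to\mathbb R$ is piecewise $C^2$, the set $J$ is finite, and each $g_j$ is $C^2$. Convexity is not assumed.

Lu, Wang, Pang, and Li [1] treat (1) through an exact penalty function $F$. Their algorithm frame alternates a $\mathcal V$-step with a $\mathcal U$-Newton step. Its convergence theorem [1, Theorem 11] gives a local superlinear rate at a solution $\bar x$, assuming linear independence, $0\in\operatorname{ri}\bar\partial F(\bar x)$, and a positive definite $\mathcal U$-Hessian.

The scheme goes back to Lemaréchal, Oustry, and Sagastizábal [2] for convex functions, and constrained convex programs were treated in [3]. The proof in [1] relies on the theory of Mifflin and Sagastizábal [4, 5]. It computes the Jacobian of a primal track, introduces multiplier functions along the track, and derives the gradient and Hessian of a primal-dual function. It then estimates the two components of the error separately.

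There are also geometric approaches. Miller and Malick [6] relate $\mathcal U$-Newton methods for convex functions to Riemannian Newton and SQP methods, and Liu [7] identifies $\mathcal U$-Hessians of partly smooth functions with covariant Hessians. Lewis and Wylie [8] derive quadratic convergence from a transversal intersection of manifolds. Their method relinearizes at each iterate and requires the graph of the subdifferential to be a $C^2$ manifold, which $C^2$ data do not guarantee.

The purpose of this note is to prove [1, Theorem 11] without these constructions. We differentiate the equations of one iteration once, at $\bar x$ only. The derivatives of the $\mathcal V$-step and of the multipliers are never solved for, and no error terms have to be estimated. The argument for the rate needs only linear independence, stationarity, and a nonsingular reduced Hessian. The proximal point result and the heuristic bundle algorithm of [1] are not considered.

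The ingredients are classical. A vanishing derivative at a fixed point is a standard test for superlinear convergence [9, Section 10.1], and Hüper and Trumpf [10] applied it to Newton-like methods on manifolds. Removing multipliers with a null-space basis is standard for reduced Hessian methods [11, 12]. The coordinates in Lemma 1 follow the linearization of continuous selections by Jongen and Pallaschke [13]. Our contribution is the short proof obtained by combining these ideas.

Section 2 describes the subdifferential of $F$ and defines the reduced Hessian. Section 3 states the algorithm and proves the theorem. Section 4 computes the iteration map for an example.

## 2. The $\mathcal{VU}$-Decomposition

### 2.1. The Penalty Function and Its Subdifferential

By *piecewise $C^2$* we mean that $f$ is continuous and $f(x)\in\{f_0(x),\dots,f_m(x)\}$ for all $x$, where the $f_i$ are $C^2$. Such a function is locally Lipschitz [14, Section 4.1]. The Clarke subdifferential $\bar\partial h(y)$ of a locally Lipschitz function $h$ is the convex hull of all limits of $\nabla h(x)$ as $x\to y$ through points of differentiability [15, Theorem 2.5.1].

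Fix $\rho>0$ and a feasible point $\bar x$, for instance a solution of (1). Put

$$
F(x)=f(x)+\rho\max\{0,\ g_j(x)\ (j\in J)\}.
$$

Number the pieces so that $f_i(\bar x)=f(\bar x)$ exactly for $0\le i\le m_1$, and let $J(\bar x)=\{j: g_j(\bar x)=0\}$. By continuity, the other pieces and constraints have no effect on $F$ near $\bar x$. Define

$$
a=(f_i-f_0)_{1\le i\le m_1},\qquad b=(g_j)_{j\in J(\bar x)},\qquad c=(a,b):\mathbb R^n\to\mathbb R^r .
$$

Then $c(\bar x)=0$. Write $\nabla c$ for the $n\times r$ matrix whose columns are the gradients of the components of $c$. Set $V=\nabla c(\bar x)$, and let the columns of $U$ be a basis of $\ker V^T$. Empty blocks are allowed throughout.

**Assumption 1.** The columns of $V$ are linearly independent.

**Assumption 2.** $\bar\partial f(\bar x)=\operatorname{conv}\{\nabla f_i(\bar x):0\le i\le m_1\}$.

The first is Assumption 1 of [1]. The second is formula (4) of [1], which is taken there to hold at every point. We list it as an assumption because it fails when a piece is redundant, as for $f=f_0=x^2$ and $f_1=x^2+x$ at $0$. It is not needed for the convergence rate.

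**Lemma 1.** *Under Assumption 1, there is a set $C\subset\mathbb R^r$ such that*

$$
\bar\partial F(y)=\nabla f_0(y)+\nabla c(y)\,C\qquad\text{for all } y \text{ near }\bar x\text{ with } c(y)=0. \tag{2}
$$

*If Assumption 2 also holds, then $C=\{(\alpha,\beta)\ge0:\ \sum_i\alpha_i\le1,\ \sum_j\beta_j\le\rho\}$.*

*Proof.* By the inverse function theorem, $(a(x),b(x),U^T(x-\bar x))$ is a system of $C^2$ coordinates that maps a small neighborhood of $\bar x$ onto an open cube. Each slice $a=\text{const}$ of this neighborhood is connected. On it, the continuous function $f-f_0$ can take only the values $0,a_1,\dots,a_{m_1}$, so it is constant. Hence

$$
f=f_0+\varphi(a),\qquad F=f_0+\varphi(a)+\psi(b),
$$

where $\varphi$ is locally Lipschitz and $\psi(b)=\rho\max\{0,\max_j b_j\}$.

Since $a$ and $b$ are separate coordinates, $F$ is differentiable at $x$ exactly when $\varphi$ is differentiable at $a(x)$ and $\psi$ is differentiable at $b(x)$. In that case $\nabla F=\nabla f_0+\nabla a\,\nabla\varphi+\nabla b\,\nabla\psi$. As $x\to y$, the coordinates $a$ and $b$ tend to $0$ independently. Taking limits and convex hulls gives (2) with $C=\bar\partial\varphi(0)\times\bar\partial\psi(0)$.

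In the same way, $\bar\partial f(\bar x)=\nabla f_0(\bar x)+\nabla a(\bar x)\,\bar\partial\varphi(0)$. As $\nabla a(\bar x)$ is injective, Assumption 2 says that $\bar\partial\varphi(0)=\{\alpha\ge0:\sum_i\alpha_i\le1\}$. Finally, $\bar\partial\psi(0)=\{\beta\ge0:\sum_j\beta_j\le\rho\}$. $\square$

Under both assumptions $C$ has interior points. The columns of $V$ are then a basis of the space $\mathcal V$ parallel to $\bar\partial F(\bar x)$, and those of $U$ are a basis of $\mathcal U=\mathcal V^\perp$.

### 2.2. The Lagrangian and Its Reduced Hessian

Suppose that Assumption 1 holds and $0\in\bar\partial F(\bar x)$. By (2), there is a unique $\bar\lambda\in\mathbb R^r$ with

$$
\nabla f_0(\bar x)+V\bar\lambda=0. \tag{3}
$$

**Definition 2.** The Lagrangian, its Hessian, and the reduced Hessian are

$$
L=f_0+\bar\lambda^Tc,\qquad M=\nabla^2L(\bar x),\qquad H=U^TMU .
$$

For $\lambda=(\alpha,\beta)$ and $\alpha_0=1-\sum_{i\ge1}\alpha_i$, we have $f_0+\lambda^Tc=\sum_{i\ge0}\alpha_if_i+\sum_j\beta_jg_j$. Thus $M$ and $H$ are the matrices $M(0)$ and $\nabla^2L_I(0;0)$ in [1, (51)–(52)].

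## 3. Algorithm and Convergence Analysis

In this notation, [1, Algorithm 10] reads as follows. We omit its stopping test, which only truncates the sequence.

**Algorithm 3.**

*Step 0.* Form $U$, $V$, and $H$. Choose $x^{(0)}$ near $\bar x$ and set $k=0$.

*Step 1 ($\mathcal V$-step).* With $x=x^{(k)}$, find the small solution $v$ of

$$
y=x+Vv,\qquad c(y)=0. \tag{4}
$$

*Step 2 ($\mathcal U$-step).* Find $\lambda$, $s$, and $\delta$ from

$$
s=\nabla f_0(y)+\nabla c(y)\lambda,\qquad V^Ts=0,\qquad H\delta+U^Ts=0. \tag{5}
$$

*Step 3.* Set $x^{(k+1)}=y+U\delta$, increase $k$ by one, and go to Step 1.

Here $y$ is the point reached by the $\mathcal V$-step in [1], and $s$ is the vector $\tilde g^{(k)}$ in [1, (54)]. The increment $v$ is measured from the current iterate, so that $y$ solves the system [1, (23)]. This is how the step is used in [1, (56)].

**Theorem 4.** *Suppose that Assumption 1 holds, $0\in\bar\partial F(\bar x)$, and $H$ is nonsingular. For all $x^{(0)}$ close enough to $\bar x$, the following hold.*

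*(i) Algorithm 3 is well defined, $x^{(k)}\to\bar x$, and*

$$
\|x^{(k+1)}-\bar x\|=o\big(\|x^{(k)}-\bar x\|\big).
$$

*(ii) If, in addition, Assumption 2 holds and $0\in\operatorname{ri}\bar\partial F(\bar x)$, then $s\in\bar\partial F(y)$ at every iteration.*

*Proof.* (i) The function $c(x+Vv)$ vanishes at $(\bar x,0)$, and its derivative in $v$ there is the nonsingular matrix $V^TV$. By the implicit function theorem, (4) has a unique small solution $v$ for $x$ near $\bar x$, and this solution is $C^2$ in $x$. The equations (5) are linear in $\lambda$ and $\delta$. Their matrices are $V^T\nabla c(y)$, which is close to $V^TV$, and $H$, so both are nonsingular. Therefore

$$
y,\quad\lambda,\quad s,\quad\delta,\quad T:=y+U\delta
$$

are $C^1$ functions of $x$ near $\bar x$. By (3), their values at $\bar x$ are $\bar x,\ \bar\lambda,\ 0,\ 0,\ \bar x$.

Let a dot denote the derivative at $\bar x$ in an arbitrary direction. From $c(y)=0$ we get $V^T\dot y=0$, so $\dot y=Up$ for some $p$. From (5) and $U^TV=0$ we get

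$$
H\dot\delta=-U^T\dot s=-U^T(M\dot y+V\dot\lambda)=-Hp .
$$

Hence $\dot\delta=-p$, and $\dot T=U(p+\dot\delta)=0$.

Thus $T'(\bar x)=0$, which means that $T(x)-\bar x=o(\|x-\bar x\|)$. In particular, $\|T(x)-\bar x\|\le\frac12\|x-\bar x\|$ on a small ball about $\bar x$. Iterates $x^{(k+1)}=T(x^{(k)})$ that start in this ball stay in it and converge to $\bar x$ at the stated rate.

(ii) By Lemma 1, the injective affine map $\lambda\mapsto\nabla f_0(\bar x)+V\lambda$ sends the full-dimensional convex set $C$ onto $\bar\partial F(\bar x)$. So $0\in\operatorname{ri}\bar\partial F(\bar x)$ means that $\bar\lambda\in\operatorname{int}C$. Shrink the ball until $\lambda(x)\in C$ and (2) applies to $y(x)$ for all $x$ in it. Then $s\in\bar\partial F(y)$. $\square$

*Remark 5.* Theorem 4 contains [1, Theorem 11], whose hypotheses are $0\in\operatorname{ri}\bar\partial F(\bar x)$ and $\nabla^2L_I(0;0)\succ0$.

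One may read $\nabla^2L_I(0;0)$ either as the matrix $H$ computed by the algorithm or as the Hessian at $0$ of $u\mapsto F(\chi(u))$, where $\chi(u)=y(\bar x+Uu)$ is the primal track. The two readings agree. Indeed, $F\circ\chi=L\circ\chi$ because $c\circ\chi=0$. The columns of $\chi'(0)-U$ lie in both $\operatorname{range}V$ and $\ker V^T$, so $\chi'(0)=U$. Since $\nabla L(\bar x)=0$, the chain rule gives the Hessian $U^TMU$.

*Remark 6.* If the Hessians of the active $f_i$ and $g_j$ are Lipschitz near $\bar x$, then so is $T'$. The identity $T'(\bar x)=0$ then makes the rate in Theorem 4(i) quadratic.

## 4. An Illustrative Example

Take $\rho=2$ and the nonconvex program

$$
\min\ (1+x_1)x_3-\tfrac12x_1^2+|x_2-x_1^2|\qquad\text{s.t.}\quad x_1^2-x_3\le0 .
$$

At feasible points with $|x_1|\le\frac12$, the objective is at least $x_1^2(\frac12+x_1)\ge0$. So $\bar x=0$ is a local solution.

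Let $f_0$ and $f_1$ be obtained by replacing the absolute value with $-(x_2-x_1^2)$ and $x_2-x_1^2$, respectively. Then

$$
c=\big(2(x_2-x_1^2),\ x_1^2-x_3\big),\qquad V=[\,2e_2,\ -e_3\,],\qquad U=e_1,
$$

$$
\bar\lambda=(\tfrac12,1),\qquad L=\tfrac12x_1^2+x_1x_3,\qquad H=1 .
$$

All the hypotheses of Theorem 4 hold. With $t=x_1$, equations (4) and (5) give

$$
y=(t,t^2,t^2),\qquad\lambda=(\tfrac12,\,1+t),\qquad s=(t+3t^2,0,0),\qquad T(x)=(-3t^2,t^2,t^2).
$$

The multiplier varies to first order, and $M$ couples $\mathcal U$ with $\mathcal V$. As the proof predicts, neither effect appears in $T'(0)$. Here $\|T(x)\|\le\sqrt{11}\,\|x\|^2$, and the iterates converge to $0$ whenever $|x_1^{(0)}|<\frac13$.

## References

[1] Y. Lu, W. Wang, L.-P. Pang, and D. Li, "A decomposition method with redistributed subroutine for constrained nonconvex optimization," *Abstract and Applied Analysis*, vol. 2013, Article ID 376403, 2013.

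[2] C. Lemaréchal, F. Oustry, and C. Sagastizábal, "The $\mathcal U$-Lagrangian of a convex function," *Transactions of the American Mathematical Society*, vol. 352, pp. 711–729, 2000.

[3] Y. Lu, L.-P. Pang, F.-F. Guo, and Z.-Q. Xia, "A superlinear space decomposition algorithm for constrained nonsmooth convex program," *Journal of Computational and Applied Mathematics*, vol. 234, pp. 224–232, 2010.

[4] R. Mifflin and C. Sagastizábal, "On $\mathcal{VU}$-theory for functions with primal-dual gradient structure," *SIAM Journal on Optimization*, vol. 11, pp. 547–571, 2000.

[5] R. Mifflin and C. Sagastizábal, "Primal-dual gradient structured functions: second-order results; links to epi-derivatives and partly smooth functions," *SIAM Journal on Optimization*, vol. 13, pp. 1174–1194, 2003.

[6] S. A. Miller and J. Malick, "Newton methods for nonsmooth convex minimization: connections among $\mathcal U$-Lagrangian, Riemannian Newton and SQP methods," *Mathematical Programming*, vol. 104, pp. 609–633, 2005.

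[7] S. Liu, "A $\mathcal{VU}$-calculus for composite functions and the $\mathcal U$-Hessian of partly smooth functions," arXiv:2609.18683, 2026.

[8] A. S. Lewis and C. Wylie, "Active-set Newton methods and partial smoothness," arXiv:1902.00724, 2019.

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[10] K. Hüper and J. Trumpf, "Newton-like methods for numerical optimization on manifolds," in *Proceedings of the 38th Asilomar Conference on Signals, Systems and Computers*, IEEE, 2004.

[11] J. Nocedal and M. L. Overton, "Projected Hessian updating algorithms for nonlinearly constrained optimization," *SIAM Journal on Numerical Analysis*, vol. 22, pp. 821–850, 1985.

[12] J. Goodman, "Newton's method for constrained optimization," *Mathematical Programming*, vol. 33, pp. 162–171, 1985.

[13] H. Th. Jongen and D. Pallaschke, "On linearization and continuous selections of functions," *Optimization*, vol. 19, pp. 343–353, 1988.

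[14] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.

[15] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
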